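\documentclass[envcountsect,envcountsame,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\nf}{{\downarrow}}
\newcommand{\eqd}{=_{\Delta}}
\newcommand{\cS}{\mathcal{S}}

\title{On Finite Variant Decompositions for XOR and Abelian Groups with a Homomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On Finite Variant Decompositions}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Variant unification, the usual route to asymmetric unification, needs a decomposition of the theory into rules $R$ and axioms $\Delta$ with the finite variant property and with finitary $\Delta$-unification. Theories with a homomorphism over xor (ACUNh) or over an Abelian group (AGh) are generally taken to have no such decomposition. We examine this when $\Delta$ may be chosen freely. First, no decomposition of ACUNh or AGh with $R\neq\emptyset$ has the finite variant property, whatever $\Delta$ is, even if finitely many definable operations are added. Second, both theories nevertheless have a finitely axiomatized conservative extension, by further homomorphisms, that has a decomposition with three rules, the finite variant property, and a finitary algorithm for elementary $\Delta$-unification. Third, no construction of this kind extends to free constants: if the new operations are additive and $\Delta$ preserves the number of occurrences of each variable, then the finite variant property rules out finitary $\Delta$-unification with one free constant.
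\end{abstract}

\section{Introduction}

Asymmetric unification asks for unifiers that keep the right-hand sides of the equations irreducible~\cite{Erb}. It comes from the symbolic analysis of cryptographic protocols, and it is defined relative to a decomposition of the theory into rewrite rules $R$ and background axioms $\Delta$. The general method for solving it is variant unification~\cite{Erb,ESM}. This requires the finite variant property (FVP)~\cite{CD} and a finitary $\Delta$-unification algorithm.

Lynch, Marshall, Meadows, Narendran and Ravishankar~\cite{LMMNR} solve asymmetric unification for xor with a homomorphism, $ACUNh$, by automata instead. Their background theory is $ACh$, for which unification is undecidable~\cite{Nar}, and they show that their problem is not finitary. They motivate the approach by stating that theories which include a homomorphism over an Abelian group, $AGh$, have no decomposition meeting the two requirements. Whether a better choice of $\Delta$ could replace the automata thus depends on this statement.

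The published evidence that we know of concerns one choice of $\Delta$: Comon-Lundh and Delaune~\cite{CD} proved that $ACUNh$ does not have the FVP modulo $AC$. Later work avoids the obstacle. Yang, Escobar, Meadows, Meseguer and Narendran~\cite{Yang} pass to approximations of the theory. Cheval and Fontaine~\cite{CF} recover the FVP when the homomorphism maps one operator to a different one, and they give a framework in which $AGh$ itself can serve as the background for unification.

In this paper we keep the theory exact and let $\Delta$ vary. We exclude only the case $R=\emptyset$, in which every term is irreducible. For both $ACUNh$ and $AGh$ we prove the following.
\begin{enumerate}
\item The statement of~\cite{LMMNR} holds over the given signature. No decomposition has the FVP, for any $\Delta$, even after finitely many definable operations are added (Theorem~\ref{thm:one}).
\item For elementary unification, that is, without free constants or free function symbols, the statement fails for conservative extensions. With at most 21 new unary symbols there is a decomposition with a finite $\Delta\supseteq ACh$ that meets both requirements (Theorem~\ref{thm:two}). For xor its rules are, modulo $\Delta$, the three rules for $+$ used in~\cite{LMMNR}.
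\item One free constant restores the statement for a class that contains this example. No conservative extension by additive operations has a decomposition with occurrence-preserving $\Delta$, the FVP, and finitary $\Delta$-unification with one free constant (Theorem~\ref{thm:three}).
\end{enumerate}
The example shows that definability cannot be dropped from the first result, nor the constant from the third. It rests on a linear pairing operation. Pairing lets us write every linear function of $x$, such as $x+h(x)+h^2(x)$, with at most two occurrences of $x$, and it lets one variable parametrize all solutions of a linear system.

\subsection{Outline}
Section~\ref{sec:pre} fixes the definitions. Section~\ref{sec:one} proves the lower bound for arbitrary axioms, Section~\ref{sec:two} constructs the decomposition, and Section~\ref{sec:three} treats free constants. Section~\ref{sec:concl} says what remains open. Two algebraic lemmas are proved in the appendices.

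\section{Preliminaries}\label{sec:pre}

We write $\Var(t)$ for the set of variables of a term $t$, and $|t|_x$ for the number of occurrences in $t$ of a variable or constant $x$. A set $\Delta$ of identities is \emph{balanced} if every variable occurs equally often on the two sides of each identity. Then $\Delta$-equal terms have the same number of occurrences of each variable and of each free constant. A $\Delta$-unification problem is a finite system of equations. It is \emph{elementary} if it uses only variables and the signature of the theory. Unification is \emph{finitary} if every problem has a finite complete set of unifiers, where substitutions are compared on the variables of the problem.

The relation $\to_{R/\Delta}$ is ${\eqd}\circ{\to_R}\circ{\eqd}$. A term is \emph{normal} if it is irreducible by this relation, and a substitution is \emph{normalized} if its values are normal.

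\begin{definition}
A \emph{decomposition} of a theory $E$ is a pair $(R,\Delta)$ such that $R\cup\Delta$ axiomatizes $E$, the relation $\to_{R/\Delta}$ terminates, and $E$-equal normal terms are $\Delta$-equal. It is \emph{proper} if $R\ne\emptyset$. We write $t\nf$ for a normal form of $t$.
\end{definition}

Our lower bounds use only this definition, and allow $R$ and $\Delta$ to be infinite. The \emph{weak decompositions} of~\cite{LMMNR} are a special case. There $\Delta$-matching must be decidable, and rewriting with $\Delta$-matching, $\to_{R,\Delta}$, must be confluent modulo $\Delta$ and \emph{coherent}: if $t_1\to_{R,\Delta}t_2$ and $t_1\eqd t_3$, then $t_2\to^*_{R,\Delta}t_4$ and $t_3\to^+_{R,\Delta}t_5$ for some $t_4\eqd t_5$. Our example has these properties too. We use the FVP in the form needed for unification~\cite{ESM}.

\begin{definition}
A decomposition has the \emph{FVP} if for every term $t$ there is a finite set $V(t)$ of substitutions with the following property. For every normalized $\sigma$ there are $\theta\in V(t)$ and $\rho$ such that
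\begin{equation}\label{eq:fvp}
x\sigma\eqd x\theta\rho\ \text{ for all }x\in\Var(t),\qquad (t\sigma)\nf\eqd((t\theta)\nf)\rho .
\end{equation}
\end{definition}

The theory $AGh$ consists of the Abelian group axioms for $+,-,0$ and the identity $h(x+y)\approx h(x)+h(y)$. In $ACUNh$ we also have $x+x\approx0$, and $-x$ is read as $x$. Throughout, $K=\mathbb Z$ for $AGh$ and $K=\mathbb F_2$ for $ACUNh$.

A theory is \emph{additive} if it contains the Abelian group axioms and each symbol satisfies $f(x_1+y_1,\dots,x_n+y_n)\approx f(x_1,\dots,x_n)+f(y_1,\dots,y_n)$. We use the standard description of such theories by rings~\cite{Baa,Nutt}. The terms in one variable, modulo $E$, form a ring $\cS$ under $+$ and composition. For $k\in\cS$ we write $kt$ for a term representing $k$ applied to $t$. Every term $t$ is $E$-equal to $\sum_x[t]_x\,x$ with unique \emph{coefficients} $[t]_x\in\cS$, and
\[
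[t\rho]_a=\sum_z[t]_z\,[z\rho]_a .
\]
The \emph{coefficient of an occurrence} of a variable is the coefficient that a new variable would have in its place. It is a product of elements $[f(x_1,\dots,x_n)]_{x_i}$, one for each symbol above the occurrence. The coefficients of the occurrences of $x$ add up to $[t]_x$.

The ring of $ACUNh$ or $AGh$ is $K[h]$. An \emph{additive extension} of one of these theories is an additive theory, over a signature containing the original one, that is \emph{conservative}: it proves exactly the same identities between original terms. Its ring contains $K[h]$. The extension is \emph{definitional} if its signature is finite and its ring is $K[h]$. This includes the theory itself.

Part (a) of the next lemma is well known~\cite{JM}.

\begin{lemma}\label{lem:basic}
Let $(R,\Delta)$ be a proper decomposition of an additive theory.
\begin{enumerate}[(a)]
\item $\Delta$-equal terms have the same variables, and $\Var(t\nf)\subseteq\Var(t)$.
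\item If $s\rho$ is normal, then so is $s$. In particular, variables are normal.
\item If $t$ is normal, then $x\in\Var(t)$ if and only if $[t]_x\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\ell\to r$ be a rule. If $s\eqd t$ and $x\in\Var(s)\setminus\Var(t)$, then $t\eqd s\{x\mapsto\ell\}\to_R^+s\{x\mapsto r\}\eqd t$. If $x\in\Var(r)\setminus\Var(\ell)$, then $\ell$ rewrites to $r\{x\mapsto\ell\}$, which contains $\ell$. Both contradict termination, so (a) holds. Part (b) holds because rewriting is closed under substitution. For (c), if $[t]_x=0$, then $t\eqd(t\{x\mapsto0\})\nf$, so $x\notin\Var(t)$ by (a). The converse is clear. \qed
\end{proof}

\section{A Lower Bound for Arbitrary Background Axioms}\label{sec:one}

An arbitrary $\Delta$ may duplicate variables, so we cannot simply count occurrences. We first show that termination limits the duplication.

\begin{definition}
A term $s$ is \emph{rigid} if each of its variables occurs exactly once in every term that is $\Delta$-equal to $s$.
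\end{definition}

\begin{lemma}\label{lem:rigid}
In a proper decomposition of an additive theory, every variable is a rigid term. Every term is $\Delta$-equal to some $s\pi$, where $s$ is rigid and $\pi$ maps variables to variables.
\end{lemma}
\begin{proof}
Fix a rule $\ell\to r$. If $a\eqd s$ for a variable $a$ with $|s|_a\ge2$, then $\ell\eqd s\{a\mapsto\ell\}$ rewrites to a term that still contains $\ell$. This contradicts termination, and Lemma~\ref{lem:basic}(a) excludes $|s|_a=0$.

Now let $s_0$ be any term. If $s_n$ is not rigid, some variable $a$ occurs at least twice in some $s'\eqd s_n$. Obtain $s_{n+1}$ from $s'$ by renaming one occurrence of $a$ to a new variable $a'$ and the others to a new variable $a''$. Then $s_n\eqd s_{n+1}\{a'\mapsto a,\,a''\mapsto a\}$, so it suffices to show that the process stops.

Suppose that it does not, and call $a',a''$ the children of $a$. The resulting forest has finitely many roots, so by K\"onig's lemma it has an infinite branch. Each $s_n$ contains exactly one variable of this branch. Obtain $u_n$ from $s_n$ by substituting $\ell$ for that variable and $r$ for all others. If step $n$ splits a variable off the branch, then $u_n\eqd u_{n+1}$. Otherwise $u_n\to^+_{R/\Delta}u_{n+1}$. The second case occurs infinitely often, which contradicts termination. \qed
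\end{proof}

\begin{theorem}\label{thm:one}
No proper decomposition of a definitional extension of $ACUNh$ or $AGh$ has the FVP.
\end{theorem}
\begin{proof}
Let $B$ be the set of all $[s]_a$, where $s$ is rigid and normal and $a\in\Var(s)$. Applying Lemma~\ref{lem:rigid} and Lemma~\ref{lem:basic}(b) to $(kx)\nf$ shows that every $k\in K[h]$ is a sum of elements of $B$. Hence $B$ is infinite.

Let $d$ be the product of the finitely many nonzero elements $[f(x_1,\dots,x_n)]_{x_i}$. There is a homomorphism from $K[h]$ onto a finite field that does not send $d$ to zero: reduce modulo a prime that leaves $d$ nonzero (the prime 2 if $K=\mathbb F_2$), and then modulo an irreducible polynomial that does not divide it. Let $J$ be its kernel, with nonzero generators $k_1,\dots,k_m$. Each element of $B$ is a product of divisors of $d$, so $B\cap J=\emptyset$. Since $J$ has finite index, $B\cap(e+J)$ is infinite for some $e\notin J$. We show that
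\[
t=w+ey+k_1x_1+\dots+k_mx_m
\]
has no finite set $V(t)$.

Take $b=e+\sum_jk_jq_j$ in $B$, say $b=[s]_a$ with $s$ rigid and normal. Define $\sigma$ by $w\sigma=(s\{a\mapsto0\})\nf$, $y\sigma=a$ and $x_j\sigma=(q_ja)\nf$. Then $(t\sigma)\nf\eqd s$. Let $\theta,\rho$ satisfy~\eqref{eq:fvp}, and put $t'=(t\theta)\nf$. As $s$ is rigid, exactly one variable $z$ of $t'$ has $a\in\Var(z\rho)$. Hence
\[
b=[t']_z\,[z\rho]_a .
\]
Since $a$ does not occur in $w\sigma$, the variable $z$ does not occur in $w\theta$. Therefore $[t']_z\equiv e\,[y\theta]_z\pmod J$. Since $b\notin J$, it follows that $z$ occurs in $y\theta$. But $y\theta\rho\eqd a$, and $a$ is rigid, so no other variable of $y\theta$ has $a$ in its image. Thus $[y\theta]_z[z\rho]_a=1$.

The units of $K[h]$ are $\pm1$, so $b=\pm[t']_z$. A finite $V(t)$ would leave only finitely many possibilities for $b$, a contradiction. \qed
\end{proof}

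\section{A Finite Variant Decomposition via the Leavitt Algebra}\label{sec:two}

The last proof ends by using that an element of $K[h]$ has at most one right inverse. We now embed $K[h]$ in a ring where this fails. The \emph{Leavitt algebra} $L$~\cite{Lea} is the $K$-algebra with noncommuting generators $h,g,p,q$ and relations
\begin{equation}\label{eq:leavitt}
ph=qg=1,\qquad pg=qh=0,\qquad hp+gq=1 .
\end{equation}
One can read $h(x)+g(y)$ as the pair of $x$ and $y$, with projections $p$ and $q$.

The words in $h,g$ are linearly independent in $L$. Indeed, $L$ acts on the free $K$-module on the infinite words over $\{h,g\}$. The elements $h$ and $g$ prepend a letter. The elements $p$ and $q$ delete a leading $h$ or $g$, respectively, and send other words to zero. Distinct finite words act differently on an infinite word that is not ultimately periodic. In particular $K[h]\subseteq L$.

We need two facts about $L$. They are proved in Appendices~\ref{app:lin} and~\ref{app:pres}.

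\begin{lemma}\label{lem:lin}
It is decidable whether a finite system $\sum_{i=1}^nC_{ji}X_i=D_j$ over $L$ has a solution. For a homogeneous system one can compute a vector $G\in L^n$ such that the solutions are exactly the vectors $GY$ with $Y\in L$. Equality in $L$ is decidable.
\end{lemma}

\begin{lemma}\label{lem:pres}
The multiplicative monoid of $L$ has a finite presentation $\langle\Gamma\mid P\rangle$ with 22 generators. They include $h,g,p,q$ and letters $o,\nu,\mu$ with values $0$, $-1$ and $p+q$. A word with a given value can be computed.
\end{lemma}

\paragraph{The decomposition.}
The signature consists of $+$, the constant $0$, and the letters of $\Gamma$ as unary symbols. We write $-x$ for $\nu(x)$. The set $\Delta$ consists of associativity and commutativity of $+$ and the identities
\begin{align}
f(x+y)&\approx f(x)+f(y),\qquad f(0)\approx0 &&(f\in\Gamma),\label{eq:d1}\\
u(x)&\approx v(x) &&((u,v)\in P),\label{eq:d2}\\
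p(x)+q(x)&\approx\mu(x)+o(x).\label{eq:d3}
\end{align}
It is finite and balanced, and it contains $ACh$. The set $R$ consists of the rules
\[
x+0\to x,\qquad x+(-x)\to0,\qquad x+(y+(-x))\to y .
\]
Let $E$ be the theory axiomatized by $R\cup\Delta$. Note that $o(x)$ is an ordinary term containing $x$. It is not identified with the constant $0$.

For $X\in L$ we write $X(t)$ for $u(t)$, where $u$ is any word with value $X$. By~\eqref{eq:d2} this is well defined modulo $\Delta$. Let $\lambda_x(t)\in L$ be the coefficient of $x$ when $t$ is read as a linear form over $L$.

\begin{lemma}\label{lem:delta}
We have $s\eqd t$ if and only if $|s|_0=|t|_0$ and, for every variable $x$, both $|s|_x=|t|_x$ and $\lambda_x(s)=\lambda_x(t)$.
\end{lemma}
\begin{proof}
The identities are balanced, preserve the number of zeros and hold in $L$-modules. So the condition is necessary.

By~\eqref{eq:d1}, any term $t$ is $\Delta$-equal to a sum of copies of $0$ and terms $X(x)$. Substituting $(hX+gY)(x)$ for $x$ in~\eqref{eq:d3} gives
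\[
X(x)+Y(x)\eqd(X+Y)(x)+o(x).
\]
So the summands containing $x$ can be replaced by $\lambda_x(t)(x)$ and $|t|_x-1$ copies of $o(x)$. This \emph{standard form} depends only on the listed data. \qed
\end{proof}

Call $t$ \emph{reduced} if $t\eqd0$, or if $|t|_0=0$ and each variable $x$ of $t$ occurs either once, or twice with $\lambda_x(t)\ne0$.

\begin{lemma}\label{lem:conv}
The pair $(R,\Delta)$ is a decomposition of $E$, and its normal terms are the reduced terms. The relation $\to_{R,\Delta}$ is confluent modulo $\Delta$ and coherent. The theory $E$ is an additive extension of $ACUNh$ if $K=\mathbb F_2$, and of $AGh$ if $K=\mathbb Z$.
\end{lemma}
\begin{proof}
The number of leaves of a term is preserved by $\Delta$ and decreased by every rewrite step. So $\to_{R/\Delta}$ terminates.

The pairs $(\lambda_x(t),\,|t|_x\bmod2)$, for the variables $x$, are invariant under $R\cup\Delta$. By Lemma~\ref{lem:delta}, reduced terms with the same invariants are $\Delta$-equal. A reduced term has the least number of leaves that its invariants allow, so it is normal.

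Let $t$ be a term that is not reduced. If it contains $0$, then $t\eqd t'+0$ for some $t'$. Otherwise its standard form has two summands $o(x)$ for some $x$, and $o(x)+o(x)\eqd x+(-x)$. In both cases $\to_{R,\Delta}$ applies at the root. Thus every maximal $\to_{R,\Delta}$-derivation ends in the reduced term with the same invariants, which is unique modulo $\Delta$. Being reduced is invariant under $\Delta$, so confluence and coherence follow.

It also follows that two terms are $E$-equal exactly when they have the same invariants. Hence $E$ is additive and satisfies the original axioms. For a term over the original signature, $\lambda_x(t)$ is its usual coefficient in $K[h]\subseteq L$. So $E$ is conservative. \qed
\end{proof}

\begin{example}\label{ex}
Let $X=1+h+\dots+h^{n-1}$ with $n$ odd. The normal form of $a+h(a)+\dots+h^{n-1}(a)$ is $X(a)$. Substituting it into $x+(-h(x))$ gives a term that is $\Delta$-equal to $a+(-h^n(a))$, and so is already normal. In the decomposition of~\cite{LMMNR} the sum is itself irreducible. Thus the two decompositions have different irreducible terms, and they define different asymmetric problems.
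\end{example}

\paragraph{Variants and unifiers.}
Fix variables $x_1,\dots,x_n$ and a substitution $\sigma$ on them. The \emph{column} of a variable $a$ is the pair $(\mathbf X,\mathbf n)\in L^n\times\mathbb N^n$ with $X_i=\lambda_a(x_i\sigma)$ and $n_i=|x_i\sigma|_a$. The \emph{zero column} is the vector $\mathbf n^0$ with $n^0_i=|x_i\sigma|_0$. For a term $t$ in $x_1,\dots,x_n$ we have
\begin{equation}\label{eq:col}
\begin{gathered}
\lambda_a(t\sigma)=\sum_i\lambda_{x_i}(t)X_i,\qquad |t\sigma|_a=\sum_i|t|_{x_i}n_i,\\
|t\sigma|_0=|t|_0+\sum_i|t|_{x_i}n^0_i .
\end{gathered}
\end{equation}
By Lemma~\ref{lem:delta}, the columns determine $\sigma$ modulo $\Delta$. Any finite family of columns defines a substitution, provided that $n_i=0$ implies $X_i=0$ and that each $x_i$ receives a leaf.

\begin{lemma}\label{lem:fvp}
The decomposition $(R,\Delta)$ has the FVP, and $V(t)$ can be computed.
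\end{lemma}
\begin{proof}
Let $\Var(t)=\{x_1,\dots,x_n\}$ and $C_i=\lambda_{x_i}(t)$. A \emph{type} is a pair $\xi=(\mathbf n,\epsilon)$ with $\mathbf0\neq\mathbf n\in\{0,1,2\}^n$ and $\epsilon\in\{0,1\}$. Let $G^\xi$ be given by Lemma~\ref{lem:lin} for the equations $X_i=0$, for all $i$ with $n_i=0$, together with $\sum_iC_iX_i=0$ if $\epsilon=0$.

For a set $T$ of types, let $\theta_T$ have a variable $z_\xi$ with column $(G^\xi,\mathbf n)$ for each $\xi=(\mathbf n,\epsilon)\in T$. Put $x_i\theta_T=0$ if $x_i$ receives no variable, and use no other zeros. Let $V(t)$ consist of those $\theta_T$ that are normalized.

Let $\sigma$ be normalized. Give each variable $a$ occurring in some $x_i\sigma$, with column $(\mathbf X,\mathbf n)$, the type $\xi=(\mathbf n,\epsilon)$, where $\epsilon=0$ exactly when $\lambda_a(t\sigma)=0$. Then $\mathbf X=G^\xi Y_a$ for some $Y_a$. Let $T$ be the set of types that occur, and put
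\[
z_\xi\rho=\sum_{a\text{ of type }\xi}Y_a(a).
\]
Then $\theta_T\rho$ and $\sigma$ have the same columns, so they are $\Delta$-equal on $\Var(t)$. In particular $\theta_T$ is normalized.

It remains to show that $t'\rho$ is reduced, where $t'=(t\theta_T)\nf$. This is clear if $t'\eqd0$. Otherwise $t'\rho$ contains no zero, and $|t'\rho|_a=|t'|_{z_\xi}\le2$ for $a$ of type $\xi=(\mathbf n,\epsilon)$. If this number is 2, then $\sum_iC_iG^\xi_i=\lambda_{z_\xi}(t')\ne0$. So $\epsilon=1$, and $\lambda_a(t'\rho)=\lambda_a(t\sigma)\ne0$. \qed
\end{proof}

The next proof combines Lemma~\ref{lem:lin} with the Diophantine method of $AC$-unification~\cite{Sti}.

\begin{lemma}\label{lem:unif}
Every elementary $\Delta$-unification problem has a computable finite complete set of unifiers. Matching modulo $\Delta$ is decidable.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:delta} and~\eqref{eq:col}, a problem determines a matrix $C$ over $L$, an integer matrix $D$ and an integer vector $\mathbf e$ with the following property. A substitution is a unifier exactly when $D\mathbf n^0=\mathbf e$ and the column of each variable satisfies $C\mathbf X=0$ and $D\mathbf n=0$.

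Let $H_0$ be the set of componentwise minimal solutions of $D\mathbf n=\mathbf e$ in $\mathbb N^n$. Let $H$ be the set of nonzero solutions of $D\mathbf n=0$ in $\mathbb N^n$ that are minimal \emph{among the solutions with the same support}. Both sets are finite by Dickson's lemma, and computable because they are definable in Presburger arithmetic. Since $H$ contains all minimal nonzero solutions, every solution of $D\mathbf n=0$ in $\mathbb N^n$ is a sum of members of $H$. For $\mathbf m\in H$, let $G^{\mathbf m}$ be given by Lemma~\ref{lem:lin} for $C\mathbf X=0$ together with $X_i=0$ for all $i$ with $m_i=0$.

Take $\mathbf m^0\in H_0$ and $T\subseteq H$ such that each coordinate is nonzero in $\mathbf m^0$ or in a member of $T$. Form the substitution $\theta$ with zero column $\mathbf m^0$ and with a variable $z_{\mathbf m}$ of column $(G^{\mathbf m},\mathbf m)$ for each $\mathbf m\in T$. These finitely many substitutions are unifiers.

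Given any unifier $\sigma$, we build $\rho$ one summand at a time. Let $a$ have column $(\mathbf X,\mathbf n)$ with $\mathbf n\ne\mathbf0$. Choose $\mathbf m\in H$ below $\mathbf n$ with the same support, and write
\[
\mathbf X=G^{\mathbf m}Y,\qquad \mathbf n=\mathbf m+\mathbf m_1+\dots+\mathbf m_j\quad(\mathbf m_i\in H).
\]
Add the summand $Y(a)$ to $z_{\mathbf m}\rho$ and, for each $i$, a summand $o(a)$ to $z_{\mathbf m_i}\rho$. Likewise write the zero column of $\sigma$ as some $\mathbf m^0\in H_0$ plus members of $H$, and add a summand $0$ for each of those members. Let $T$ be the set of all $\mathbf m$ for which $z_{\mathbf m}\rho$ received a summand. For the corresponding $\theta$, the substitutions $\theta\rho$ and $\sigma$ have the same columns. This proves completeness.

In a matching problem $s\sigma\eqd t$, equation~\eqref{eq:col} leaves finitely many choices for the occurrence counts. For each choice it remains to solve finitely many linear systems over $L$, which is decidable by Lemma~\ref{lem:lin}. \qed
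\end{proof}

Lemmas~\ref{lem:conv}, \ref{lem:fvp} and~\ref{lem:unif} give the following.

\begin{theorem}\label{thm:two}
Each of $ACUNh$ and $AGh$ has an additive extension, by at most 21 unary symbols, with a weak decomposition $(R,\Delta)$ such that
\begin{enumerate}
\item $R$ has three rules, and $\Delta$ is finite, balanced and contains $ACh$;
\item the FVP holds, with computable sets of variants;
\item elementary $\Delta$-unification is decidable and finitary, with computable complete sets of unifiers.
\end{enumerate}
\end{theorem}

The variant method of~\cite{Erb} now applies.

\begin{corollary}
For this decomposition and any elementary asymmetric problem $\{s_i=_\downarrow t_i\}_i$, one can compute a finite set of asymmetric unifiers of which every normalized asymmetric unifier is a $\Delta$-instance.
\end{corollary}
\begin{proof}
We may take the $t_i$ to be normal. For each choice of $\theta_i\in V(s_i)$, with disjoint new variables, solve modulo $\Delta$ the equations $(s_i\theta_i)\nf=t_i$ and $x=x\theta_i$ for $x\in\Var(s_i)$. The resulting unifiers are $E$-unifiers of the problem. Keep those that leave every $t_i$ normal. By~\eqref{eq:fvp}, a normalized asymmetric unifier is an instance of one of the computed unifiers, and that one is kept by Lemma~\ref{lem:basic}(b). \qed
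\end{proof}

\section{A Lower Bound for Problems with a Free Constant}\label{sec:three}

For the $\Delta$ of Section~\ref{sec:two} and a free constant $c$, the equation $x+y=c+c$ has the solutions $x=X(c)$, $y=(2-X)(c)$ for all $X\in L$. All its solutions are ground, so it has no finite complete set of unifiers. We show that such a failure is unavoidable for additive extensions with balanced axioms.

In the two lemmas below, $(R,\Delta)$ is a decomposition of an additive extension with ring $\cS$. We assume that $\Delta$ is balanced, that the FVP holds, and that $\Delta$-unification with one free constant $c$ is finitary. The decomposition is proper, since $x+(-x)\approx0$ is not balanced. An \emph{atom} is the coefficient of an occurrence of a variable in a normal term. In particular $1$ is an atom.

\begin{lemma}\label{lem:bound}
For each $k\in\cS$ there is $m_k\geq1$ such that $|T|_v\le m_k$ whenever $T$ is normal and $[T]_v=kb$ for an atom $b$.
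\end{lemma}
\begin{proof}
We may assume $k\ne0$. By Lemma~\ref{lem:basic}(b) there is a linear normal term $S$ with $[S]_v=b$. Apply~\eqref{eq:fvp} to $t=kx+y$, with $x\sigma=S$ and $y\sigma=(T-kS)\nf$. The variable $v$ occurs once in $x\sigma$ and not in $y\sigma$. Each variable $z$ of $(t\theta)\nf$ occurs in $x\theta$ or $y\theta$, so $|z\rho|_v\le1$. Since $T\eqd((t\theta)\nf)\rho$, the number $|T|_v$ is at most the size of $(t\theta)\nf$. \qed
\end{proof}

The next lemma generalizes the example $h(x)+c=x+y$ of~\cite{LMMNR}. Modulo $ACh$ this equation has solutions with $y=h^n(c)$, and counting shows that every unifier must already put $c$ into $y$. We recover such an equation from the variants, without assuming any particular axiom in $\Delta$.

\begin{lemma}\label{lem:chain}
For each nonzero $k\in\cS$ and each $m\geq1$ there is a finite set $F(k,m)\subseteq\cS$ with the following property. Let $T$ be normal, let $n\ge0$, and let $v_0,\dots,v_n$ be distinct variables of $T$, each occurring at most $m$ times. Choose an occurrence of each $v_i$, with coefficient $b_i$. If
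\[
[T]_{v_0}=k\quad\text{and}\quad[T]_{v_i}=hb_{i-1}\ \ (1\le i\le n),
\]
then $b_n\in F(k,m)$.
\end{lemma}
\begin{proof}
Number the occurrences of each $v_i$ so that the chosen one is first. Take new variables $a_0,\dots,a_{n+1}$, and form terms $S_0,\dots,S_m$ from $T$ as follows.
\begin{itemize}
\item In $S_0$, the first occurrence of each $v_i$ becomes $a_{i+1}$.
\item In $S_j$, $j\ge1$, the $j$th occurrence of each $v_i$, if it exists, becomes $a_i$.
\item Every other occurrence of a variable becomes a new variable of its own.
\end{itemize}
These terms are linear and normal. Apply~\eqref{eq:fvp} to
\[
t=ky+h(x_0)-x_1-\dots-x_m,\qquad y\sigma=a_0,\quad x_j\sigma=S_j .
\]
By hypothesis $a_0,\dots,a_n$ have coefficient zero in $t\sigma$, so they do not occur in $(t\sigma)\nf$. For $0\le i\le n$, let $z_i$ be the unique variable of $x_1\theta$ with $a_i\in\Var(z_i\rho)$. Let $z_{n+1}$ be the unique variable of $x_0\theta$ with $a_{n+1}\in\Var(z_{n+1}\rho)$.

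We claim that, for $i\le n$, the variable $z_i$ occurs in $y\theta$ or in $x_0\theta$. It does not occur in $(t\theta)\nf$, so $[t\theta]_{z_i}=0$. If the claim fails, this says that $\sum_{j\in I}[x_j\theta]_{z_i}=0$, where $I$ is the nonempty set of $j\ge1$ with $z_i\in\Var(x_j\theta)$. Multiplying on the right by $[z_i\rho]_{a_i}$ gives $\sum_{j\in I}[S_j]_{a_i}=0$. Now rename in $T$ the occurrences of $v_i$ with numbers in $I$ to one new variable. The result is normal and contains a variable with coefficient zero. This contradicts Lemma~\ref{lem:basic}(c) and proves the claim.

Since $y\sigma=a_0$ and $a_0\notin\Var(S_0)$, the claim puts $z_0$ in $y\theta$ and $z_1,\dots,z_n$ in $x_0\theta$. Call $z$ \emph{marked} if $z\rho$ contains some $a_i$, and let $Z=\{z_1,\dots,z_n\}$. The marked variables of $y\theta$, $x_1\theta$ and $x_0\theta$ are, respectively,
\begin{equation}\label{eq:marked}
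\{z_0\},\qquad\{z_0\}\cup Z,\qquad Z\cup\{z_{n+1}\},
\end{equation}
and each occurs there once. We have $z_0,z_{n+1}\notin Z$, because $a_0\notin\Var(S_0)$ and $a_{n+1}\notin\Var(S_1)$. Hence $z_{n+1}\rho$ contains $a_{n+1}$ once and contains no other $a_i$.

Let $\kappa$ send every $a_i$ to $c$ and all other variables to $0$. Then $S_0\kappa=S_1\kappa$, so $\rho\kappa$ is a $\Delta$-unifier of
\[
y\theta=c,\qquad x_0\theta=x_1\theta .
\]
It is therefore an instance of some $\eta$ in a fixed finite complete set of unifiers of this problem. For each variable $z$ of the problem we have $|z\eta|_c\le|z\rho\kappa|_c$, which is zero unless $z$ is marked. Count the occurrences of $c$ using~\eqref{eq:marked}. The first equation gives $|z_0\eta|_c=1$, and then the second gives $|z_{n+1}\eta|_c=1$.

Thus the single $c$ of $z_{n+1}\rho\kappa$ is already present in $z_{n+1}\eta$, and the instantiation adds no other. Reading $c$ as a variable, we get $[z_{n+1}\rho]_{a_{n+1}}=[z_{n+1}\eta]_c$. Consequently
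\[
b_n=[S_0]_{a_{n+1}}=[x_0\theta]_{z_{n+1}}\,[z_{n+1}\eta]_c .
\]
The term $t$ depends only on $k$ and $m$, and there are finitely many choices of $\theta$, $\eta$ and $z_{n+1}$. \qed
\end{proof}

\begin{theorem}\label{thm:three}
Let $(R,\Delta)$ be a decomposition of an additive extension of $ACUNh$ or $AGh$, with $\Delta$ balanced. If it has the FVP, then $\Delta$-unification with one free constant is not finitary.
\end{theorem}
\begin{proof}
Suppose that it is finitary. For $k\in\cS$, let $\Lambda(k)$ be the set of coefficients of occurrences of $v$ in $T$, over all normal $T$ and all $v$ with $[T]_v=k$. Then $\Lambda(0)=\emptyset$. For $k\ne0$, Lemma~\ref{lem:bound} and the case $n=0$ of Lemma~\ref{lem:chain} give $\Lambda(k)\subseteq F(k,m_k)$. So the sets
\[
Q_0=\{1\},\qquad Q_{i+1}=\{hb\mid b\in\Lambda(k),\ k\in Q_i\}
\]
are finite. Fix $n$, take distinct variables $v_{i,k}$, and let $T$ be a normal form of $\sum_{i\le n}\sum_{k\in Q_i}k\,v_{i,k}$.

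Let $B_0$ be the set of coefficients of the occurrences of $v_{0,1}$ in $T$. For $i<n$, let $B_{i+1}$ be the set of coefficients of the occurrences in $T$ of the variables $v_{i+1,hb}$ with $b\in B_i$. Then $1$ is a sum of elements of $B_0$, and for $b\in B_i$ the element $hb$ is a possibly empty sum of elements of $B_{i+1}$. So $h^n$ is a sum of elements of $B_n$.

Put $m=\max(m_1,m_h)$. By Lemma~\ref{lem:bound}, each element of $B_n$ ends a chain $b_0,\dots,b_n$ as in Lemma~\ref{lem:chain}, with $k=1$. Hence $B_n\subseteq F(1,m)$, and this finite set does not depend on $n$. So $K[h]$ lies in a finitely generated Abelian group, which is impossible. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}

No change of background axioms alone gives $ACUNh$ or $AGh$ a proper decomposition that supports variant unification. A finite conservative extension does, for elementary problems. For additive extensions with balanced axioms, a single free constant makes this impossible again. Protocol analysis needs free constants, so the example does not replace the automata of~\cite{LMMNR}, and the two lower bounds give a reason for using methods of that kind.

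We have not settled the case of free constants when the new operations are not additive, or when they are not definable and $\Delta$ is not balanced. An operation that multiplies a message by a scalar given as a ground term is one example that lies outside Theorem~\ref{thm:three}.

\appendix

\section{Proof of Lemma~\ref{lem:lin}: Linear Systems over $L$}\label{app:lin}

We reduce to the free algebra $A=K\langle h,g\rangle\subseteq L$. The degree argument used there is in the style of Cohn's weak algorithm~\cite{Cohn}. Linear systems over free $\mathbb Z$-algebras were solved by Baader~\cite{Baa}.

For a word $u$ over $\{h,g\}$, let $u^*$ be its reversal with $h,g$ replaced by $p,q$. By~\eqref{eq:leavitt}, for every $X\in L$ and every $e$,
\begin{equation}\label{eq:split}
X=\sum_{|u|=e}(Xu)\,u^* .
\end{equation}
If $e$ is at least the length of every monomial in a given expression for $X$, then each $Xu$ lies in $A$ and can be computed. In particular equality in $L$ is decidable.

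Let $c_1,\dots,c_n\in L^m$ be the columns of the system. We must decide whether $D\in\sum_ic_iL$, and find generators for the right module of relations among the $c_i$. We are free to change the generating family. Indeed, suppose that $w=cU$ and $c=wU'$ for known matrices $U,U'$, and that the columns of $Y$ generate the relations of $w$. Then the columns of $UY$ and of $I-UU'$ generate the relations of $c$.

By~\eqref{eq:split} we may therefore replace the $c_i$ by the $c_iu$, and test each $Du$ in place of $D$. So assume that all these vectors lie in the finitely generated $K$-module $V$ of vectors in $A^m$ of degree at most $d$. Let $V'$ consist of the vectors of degree less than $d$. Let $W$ be the least $K$-submodule of $V$ that contains the $c_i$ and satisfies
\[
v\in W\iff vh\in W\text{ and }vg\in W\qquad(v\in V').
\]
We compute $W$ by repeatedly closing under the two implications, using linear algebra over $K$. This stops because $V$ is Noetherian. Since $v=(vh)p+(vg)q$, every new generator is a known right $L$-combination of the $c_i$. We take a $K$-basis of $W$ as our generating family.

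\paragraph{Relations.}
A right $A$-combination of this basis is the same as a formal sum $\sum_uw_u\cdot u$ over words $u$, with $w_u\in W$. For $v$ in a basis of $W\cap V'$ and $x\in\{h,g\}$, the formal sum $v\cdot x-(vx)\cdot1$ has value zero. Call these finitely many relations \emph{basic}.

Suppose that a formal sum has its value in $V$, and that its longest words have length $e\ge1$. Monomials of degree $d+e$ coming from different words $u$ have different suffixes, so they cannot cancel. Hence $w_u\in V'$ whenever $|u|=e$. Writing $u=xu'$, we can use the basic relations to replace $w_u\cdot xu'$ by $(w_ux)\cdot u'$. Repeating this brings the sum to the form $w\cdot1$ with $w\in W$.

It follows that $WA\cap V=W$, and that the basic relations generate all relations over $A$. By~\eqref{eq:split} they generate all relations over $L$. Finally, two generators $G_1,G_2$ of a right module can be replaced by $G=G_1p+G_2q$, because $Gh=G_1$ and $Gg=G_2$. This gives a single generator.

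\paragraph{Membership.}
Suppose that $y\in A^m$ and $yh,yg\in WA$. Write $yh=w+y_1h+y_2g$ with $w\in W$ and $y_1,y_2\in WA$. Comparing the monomials that end in $h$ shows that $v=y-y_1$ lies in $V'$. Then $vh,vg\in WA\cap V=W$. So $v\in W$, and $y\in WA$.

If $D\in WL\cap V$, then $Du\in WA$ for all words $u$ of some length. By the previous paragraph and induction on that length, $D\in WA\cap V=W$. So the system is solvable exactly when $D\in W$, which is decidable. \qed

\section{Proof of Lemma~\ref{lem:pres}: A Finite Presentation}\label{app:pres}

We express addition by products, using maps that act on one component of a pair. One conjugation then reduces nested components to a single level. This device comes from Thompson's groups~\cite{MT}; see also Statman's work on Cartesian monoids~\cite{Sta}.

The map $\phi(X)=hXp+gq$ is an endomorphism of the multiplicative monoid of $L$. Let $\Gamma_0$ consist of eleven letters: $h,g,p,q$ and letters with the values
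\begin{gather*}
o=0,\qquad\nu=-1,\qquad\delta=h+g,\qquad\mu=p+q,\qquad\tau=hq+gp,\\
\alpha=hpp+ghqp+ggq,\qquad\beta=hhp+hgpq+gqq .
\end{gather*}
Direct calculation from~\eqref{eq:leavitt} gives $\alpha\beta=\beta\alpha=\tau\tau=1$ and
\[
\phi(\phi(X))=\beta\phi(X)\alpha,\qquad\tau\phi(X)\tau=hp+gXq .
\]
Let $\Gamma$ consist of $\Gamma_0$ and, for each $f\in\Gamma_0$, a letter $f'$ with value $\phi(f)$. Define an endomorphism $\Phi$ of the free monoid $\Gamma^*$ by $\Phi(f)=f'$ and $\Phi(f')=\beta f'\alpha$. For words $u,v$ define the words
\[
\Psi(u)=\tau\Phi(u)\tau,\qquad\langle u,v\rangle=\Phi(u)\Psi(v)\delta,\qquad u\boxplus v=\mu\langle u,v\rangle .
\]
If $u,v$ have values $X,Y$, then $\Phi(u)$, $\langle u,v\rangle$ and $u\boxplus v$ have values $\phi(X)$, $hX+gY$ and $X+Y$. So every ring expression in $h,g,p,q$ translates into a word with the same value.

Let $P_0$ consist of the following relations, where $e,f$ range over $\Gamma$ and $1$ is the empty word.
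\begin{enumerate}[(P1)]
\item $\alpha\beta=\beta\alpha=\t\tau=1$ and $\Phi(\Phi(f))=\beta\Phi(f)\alpha$.
\item $\Phi(e)\Psi(f)=\Psi(f)\Phi(e)$, \ $\delta f=\Phi(f)\Psi(f)\delta$, \ $f\mu=\mu\Phi(f)\Psi(f)$, \ $of=o$.
\item $p\Phi(f)=fp$, \ $p\Psi(f)=p$, \ $q\Phi(f)=q$, \ $q\Psi(f)=fq$, \ $p\delta=q\delta=1$.
\item $(pp\boxplus qp)\boxplus q=pp\boxplus(qp\boxplus q)$, \ $p\boxplus q=q\boxplus p$, \ $1\boxplus o=1$, \ $1\boxplus\nu=o$.
\item The translations of~\eqref{eq:leavitt}; the relation $1\boxplus1=o$ if $K=\mathbb F_2$; and, for each letter, the relation equating it with the translation of its value.
\end{enumerate}
Let $P$ consist of $P_0$ and its image under $\Phi$. All these relations hold in $L$. Let $\equiv$ be the congruence that they generate, and let $M=\Gamma^*/{\equiv}$.

By (P1), $\Phi(\Phi(u))\equiv\beta\Phi(u)\alpha$ for every word $u$. So for each relation $u=v$ in $P_0$ we have both $\Phi(u)\equiv\Phi(v)$ and $\Phi(\Phi(u))\equiv\Phi(\Phi(v))$. Thus $\Phi$ preserves $\equiv$. Hence $\Phi$ and $\Psi$ induce endomorphisms of $M$, and $\langle\cdot,\cdot\rangle$ and $\boxplus$ are well defined on $M$.

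By induction on length, (P2) and (P3) extend from letters to words. They give the following identities in $M$:
\begin{gather*}
p\langle u,v\rangle=u,\qquad q\langle u,v\rangle=v,\qquad\langle u,v\rangle w=\langle uw,vw\rangle,\\
(u\boxplus v)w=uw\boxplus vw,\qquad w(u\boxplus v)=wu\boxplus wv .
\end{gather*}
Multiply the four relations of (P4) on the right by $\langle\langle u,v\rangle,w\rangle$, $\langle u,v\rangle$, $u$ and $u$, respectively. This shows that $\boxplus$ is associative and commutative, with zero $o$ and with $\nu u$ inverse to $u$. So $M$ is a ring.

By (P5) there is a surjective ring homomorphism $L\to M$ that sends $h,g,p,q$ to themselves. Evaluation $M\to L$ is also a ring homomorphism, and the composite $L\to M\to L$ is the identity. Hence evaluation is an isomorphism. \qed

\end{document}
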